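# Approximating the Shapley Value Within the Core of a Supermodular Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a supermodular (convex) coalitional game, the Shapley value lies in the core: every coalition receives a nonnegative *surplus* over what it could earn alone. For monotone supermodular games on $n$ players, Liben-Nowell, Sharp, Wexler, and Woods approximate each player's Shapley value within a factor $1\pm\varepsilon$ using $O(n^3/\varepsilon^2)$ value queries, and a later analysis gives $O(n^2\log n/\varepsilon^2)$. We study what an approximation can guarantee to coalitions. We give a nonadaptive randomized algorithm that makes $O(n\log^2 n/\varepsilon^2)$ queries to a supermodular game, always returns an allocation in the core, and with high probability preserves every player's surplus within $1\pm\varepsilon$. If the game's second differences are all nondecreasing or all nonincreasing, the same guarantee holds for all $2^n$ coalitions at once. For general supermodular games that guarantee requires exponentially many queries, but a second randomized polynomial-time algorithm gives every coalition at least a $1-\varepsilon$ fraction of its surplus. The first algorithm's query bound is optimal up to factors polylogarithmic in $n/\varepsilon$, for $\varepsilon$ between $2^{-n/4}$ and a small constant. We also rule out a deterministic polynomial-time approximation scheme in the oracle model, answering a question of Liben-Nowell et al.

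## 1 Introduction

A group that produces something together faces two demands when it splits the proceeds. Each member wants a share that reflects her contribution, and each subgroup wants at least what it could earn by leaving. The *Shapley value* [18] is the standard answer to the first demand, and the *core* is the set of divisions that meet the second. In *supermodular* games, where a player's contribution grows with the group she joins, the Shapley value meets both [19].

With only oracle access to the game, the Shapley value has to be approximated, and an approximation that is good for individuals can be bad for coalitions. Suppose the players form two groups that do not interact. The core then requires each group to receive exactly its own value. Separate estimates of the players' shares will generally violate this requirement, even after rescaling. Moreover, an allocation that does lie in the core may remove all of a coalition's gain from cooperating. This paper gives approximation schemes that address both problems.

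### 1.1 Related Work: Estimating the Shapley Value

Mann and Shapley [14] proposed averaging marginal contributions over random orders of the players. Maleki et al. [13] bound the additive error of this method and of a variant stratified by coalition size. Mitchell et al. [15] study correlated orders, including the pairing of each order with its reverse. Averages over arbitrary distributions on orders are Weber's random-order values [22], and orders that respect a grouping of the players go back to Owen [17].

Several recent estimators use a near-linear number of queries. Musco and Witter [16] use leverage-score sampling. Li, Yu, and Low [10] obtain Euclidean error $\varepsilon$ in bounded games with $O(n\varepsilon^{-2}\log(1/\delta))$ queries, where $\delta$ is the failure probability. These results give neither relative error for each player nor membership in the core.

### 1.2 Related Work: Supermodular Games

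The closest work is that of Liben-Nowell, Sharp, Wexler, and Woods [11]. Their main theorem states that, in a monotone supermodular game, $O(n^2/\varepsilon^2)$ independent orders approximate every player's Shapley value within $1\pm\varepsilon$ with probability $3/4$. This takes $O(n^3/\varepsilon^2)$ queries. (A note in their paper refers to Maleki's thesis [12] for a corrected proof.) They also observe that, without monotonicity, one can still approximate each player's gain over her stand-alone value. They rule out a fully polynomial deterministic scheme and ask whether a deterministic scheme exists for fixed $\varepsilon$. Their argument against randomized algorithms yields a bound of $\Omega(1/(n\varepsilon))$ queries.

Chan, Kuang, and Xue [3] replace Chebyshev's inequality by a Chernoff bound. With a union bound over players, this gives $O(n^2\varepsilon^{-2}\log(n/\delta))$ queries, the best published bound that we know.

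Averaging over orders keeps the output in the core, but it appears to carry a quadratic price. If only the grand coalition has positive value, each player must come last in some order. At least $n$ orders are therefore needed, and evaluating them one at a time takes $n$ queries each.

### 1.3 Our Results

Our main result (Theorem 6) removes this price. We construct $n$ correlated orders, each uniformly distributed, whose marginal contributions can all be found with $O(n\log n)$ queries. Averaging a few such families gives an allocation with the following properties, using $O(n\varepsilon^{-2}\log n\log(n/\delta))$ queries.

- In every supermodular game it lies in the core, and with probability $1-\delta$ it preserves each player's surplus within $1\pm\varepsilon$.
- In supermodular games with *monotone synergies* (Definition 3), with probability $1-\delta$ it preserves the surplus of every coalition within $1\pm\varepsilon$.

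For arbitrary supermodular games, Theorem 11 gives every coalition at least a $1-\varepsilon$ fraction of its surplus. For constant $\delta$ it uses $O(n^3/\varepsilon^2+n^3\log n)$ queries, nearly the budget that [11] spends on individual players. We know of no earlier relative-error guarantee for the surpluses of all coalitions.

Three ingredients come from earlier work. Our moment bound adapts the argument of Bollobás and Thomason [2] for thresholds. The passage from players to coalitions uses a decomposition of the Shapley value due to Hausken and Mohr [8]. Theorem 11 uses the barycentric spanners of Awerbuch and Kleinberg [1].

Section 2 gives definitions, Section 3 collects known tools, and Section 4 proves the main theorem. Section 5 shows that randomness is necessary, that the query bound is optimal up to polylogarithmic factors when $\varepsilon$ lies between $2^{-n/4}$ and a small constant, and that the two-sided guarantee for all coalitions cannot extend to every supermodular game. Section 6 proves the one-sided guarantee.

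## 2 Model and Definitions

A game on a set $N$ of $n\ge2$ players is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A *query* returns $v(A)$ for one set $A$. We measure cost in queries; our algorithms also perform only polynomially many arithmetic operations. Throughout, $\varepsilon,\delta\in(0,1)$, and $x(S)=\sum_{i\in S}x_i$.

For $A$ not containing the players named, the *marginal contribution* of $i$ and the *synergy* of distinct players $i,j$ are
$$\Delta_iv(A)=v(A\cup\{i\})-v(A),\qquad \Delta_{ij}v(A)=\Delta_iv(A\cup\{j\})-\Delta_iv(A).$$
A game is *monotone* if all marginal contributions are nonnegative, and *supermodular* if all synergies are nonnegative. The *marginal vector* of an order of $N$ pays each player her marginal contribution to the set of her predecessors. It is linear in $v$, and it is *efficient*, meaning that its entries sum to $v(N)$.

**Definition 1.** *The* Shapley value *$\phi$ is the average of the marginal vectors of all $n!$ orders. The* core *consists of the efficient vectors $x$ with $x(S)\ge v(S)$ for all $S$.*

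**Definition 2.** *The* surplus *of a coalition $S$ is $\sigma(S)=\phi(S)-v(S)$. A vector $x$ is* $\varepsilon$-accurate for $S$ *if $|x(S)-\phi(S)|\le\varepsilon\,\sigma(S)$.*

We write $\phi[u]$ and $\sigma_u$ when the game $u$ must be named. As in [11], $x$ is an *$\varepsilon$-approximation* if $|x_i-\phi_i|\le\varepsilon\phi_i$ for all $i$. In a monotone game $\sigma(\{i\})\le\phi_i$, so a vector that is $\varepsilon$-accurate for all singletons is an $\varepsilon$-approximation.

**Definition 3.** *A game has* monotone synergies *if it is a sum $v^++v^-$ of two supermodular games, where every $\Delta_{ij}v^+(A)$ is nondecreasing in $A$ and every $\Delta_{ij}v^-(A)$ is nonincreasing in $A$.*

For example, take real numbers $b_i$ and nonnegative weights $w_T,c_T$ for nonempty $T\subseteq N$. The game
$$v(A)=\sum_{i\in A}b_i+\sum_{T\subseteq A}w_T-\sum_{T:\,T\cap A\ne\emptyset}c_T$$
has monotone synergies. This covers the edge synergy game [4], its hypergraph version, and the multicast game on a fixed tree [7]. Our algorithm does not need to know the decomposition.

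## 3 Marginal Vectors and Deep Points of the Core

This section contains only known tools. The first is due to Shapley [19] and Edmonds [6].

**Fact 4.** *The core of a supermodular game is the convex hull of its marginal vectors. A marginal vector maximizing a given linear function over the core is found by sorting the players by their coefficients and making $n$ queries.*

In particular, $\phi$ lies in the core and $\sigma\ge0$. Section 6 also needs a point far from the relative boundary of the core. The barycentric spanner construction [1] supplies one. We include the argument because the dimension of the core is not known in advance.

**Lemma 5.** *In a supermodular game, $O(n^3\log n)$ queries suffice to find, deterministically, a core point $z$ such that for every coalition $S$ and every core point $y$,*
$$z(S)-v(S)\ge\frac{y(S)-v(S)}{2n}.$$

*Proof.* Let $K$ be the core and $b_0$ any marginal vector. Given $b_0,\dots,b_{k-1}$ with affine hull $F$, take an orthonormal basis of the directions orthogonal to $F$. Use Fact 4 to maximize $|\langle a,y-b_0\rangle|$ over basis vectors $a$ and marginal vectors $y$. If the maximum is zero, then $K\subseteq F$ and we stop. Otherwise let $b_k$ be the maximizing $y$, and let $h_k$ be its distance from $F$. Every point of $K$ is within $\sqrt n\,h_k$ of $F$.

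After $O(n^3)$ queries we have a simplex $b_0,\dots,b_d$, where $d=\dim K\le n-1$. Its volume is $\prod_kh_k/d!$. In the associated Gram–Schmidt coordinates, $K$ lies in a box with sides $2\sqrt n\,h_k$. So the volume of $K$ is at most $(2\sqrt n)^dd!$ times that of the simplex.

Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of the current simplex. While some marginal vector $y$ has $|\lambda_k(y)|>2$ for some $k$, replace $b_k$ by $y$. Each test takes $O(n^2)$ queries. Each replacement more than doubles the volume, so there are $O(n\log n)$ replacements.

At the end, $|\lambda_k|\le2$ throughout $K$. Let $z$ be the average of the $b_k$. The function $f(y)=y(S)-v(S)$ is affine and nonnegative on $K$, so $f(y)=\sum_k\lambda_k(y)f(b_k)\le2(d+1)f(z)\le 2nf(z)$. □

## 4 An Algorithm to Approximate the Shapley Value Within the Core

A marginal contribution depends on the set of predecessors and not on their order. If one order begins with $A$ and then $B$, and another with $B$ and then $A$, the two can continue together and share their queries. We merge orders in this way along a binary tree, and then split them again in mirror image.

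We may assume $n=2^h$. Adding fewer than $n$ null players, who never affect a coalition's value, preserves all hypotheses and Shapley values, and every marginal vector pays them zero.

Consider *seats* $1,\dots,n$. A *block of level $\ell$* is an interval $\{a2^\ell+1,\dots,(a+1)2^\ell\}$ of seats, with $a$ an integer. Its *sibling* is the other level-$\ell$ block in the same level-$(\ell+1)$ block. For each seat $r$, build a list $\rho_r$ as follows. Start with $r$. For $\ell=0,\dots,h-2$, append the sibling of the level-$\ell$ block containing $r$, from left to right. Thus $\rho_r$ lists the half of the seats containing $r$.

Let $r^*$ be the seat at distance $n/2$ from $r$, and let $\pi_r$ be $\rho_r$ followed by the reverse of $\rho_{r^*}$. The reverse of $\pi_r$ is $\pi_{r^*}$. For example, when $n=8$,
$$\pi_3=(3,4,1,2,6,5,8,7),\qquad \pi_4=(4,3,1,2,6,5,7,8).$$

**Algorithm Tree-Sample.** Given $v$, $\varepsilon$, and $\delta$, repeat the following $m=\lceil960\,\varepsilon^{-2}\ln(4n^2/\delta)\rceil$ times independently. Seat the players uniformly at random, and let $Y$ be the average of the marginal vectors of $\pi_1,\dots,\pi_n$, computed by formula (1) below. Return the average $x$ of the $m$ vectors $Y$.

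**Theorem 6.** *Tree-Sample makes $O(n\varepsilon^{-2}\log n\log(n/\delta))$ nonadaptive queries. For every supermodular game $v$, its output $x$ satisfies the following.*

*(a) $x$ always lies in the core, and $E[x]=\phi$.*

*(b) With probability at least $1-\delta$, $x$ is $\varepsilon$-accurate for every coalition of size $1$ or $n-1$. If $v$ is monotone, $x$ is then an $\varepsilon$-approximation.*

*(c) If $v$ has monotone synergies, then with probability at least $1-\delta$, $x$ is $\varepsilon$-accurate for every coalition.*

We first derive the formula for $Y$. Fix a seating and a player $i$, and put $g=\Delta_iv$. For $0\le\ell\le h-1$, let $B_\ell$ be the set of players in the sibling of $i$'s level-$\ell$ block. Let $D_\ell$ consist of $B_\ell$ and the players to the left of $i$ in her own level-$\ell$ block. Write $\overline D=N\setminus(D\cup\{i\})$.

If $r$ is $i$'s seat, then $i$ has no predecessors in $\pi_r$. If $r$ is one of the $2^\ell$ seats of $B_\ell$, with $\ell\le h-2$, then her predecessors are $D_\ell$. These cases cover all $r$ in her half. The remaining orders are the reverses of these, so
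$$nY_i=g(\emptyset)+g(\overline\emptyset)+\sum_{\ell=0}^{h-2}2^\ell\bigl(g(D_\ell)+g(\overline{D_\ell})\bigr).\tag{1}$$

For any game $u$, let $Y[u]$ and $x[u]$ be the vectors obtained from the same seatings. They are linear in $u$ and efficient. Each $\pi_r$ is a fixed order of the seats, hence a uniformly random order of the players, so both vectors have expectation $\phi[u]$. We will apply the next lemma to auxiliary games that the algorithm never evaluates.

**Lemma 7.** *Let $u$ be a game in which $\Delta_iu$ is nonnegative and either nondecreasing or nonincreasing. Then*
$$\Pr\Bigl[\,|x_i[u]-\phi_i[u]|>\tfrac\varepsilon2\,\phi_i[u]\Bigr]\le\frac{\delta}{2n^2}.$$

*Proof.* Put $g=\Delta_iu$. Let $R_k$ be a uniformly random $k$-subset of $N\setminus\{i\}$, and let $\mu_k=E[g(R_k)]$. Then $n\phi_i[u]=\sum_{k=0}^{n-1}\mu_k$. Replacing $g(D)$ by $g(\overline D)$ changes neither this sum nor (1). So we may assume that $g$, and hence $\mu_k$, is nonincreasing.

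Write $\|Z\|_p=(E|Z|^p)^{1/p}$. We claim that for every integer $p\ge1$,
$$\|g(R_k)\|_p\le\mu_{\lfloor k/p\rfloor}.\tag{2}$$
Choose independent uniform subsets $A_1,\dots,A_p$ of size $\lfloor k/p\rfloor$, and then a uniform $k$-set $R$ containing their union. By symmetry $R$ is distributed as $R_k$. Also $g(R)^p\le g(A_1)\cdots g(A_p)$, and taking expectations proves (2).

In (1), we have $D_\ell\supseteq B_\ell$. Every barred set contains $B_{h-1}$, and the barred terms have total weight $2^{h-1}$. Hence
$$0\le nY_i[u]\le g(\emptyset)+\sum_{\ell=0}^{h-1}2^\ell g(B_\ell).$$
Each $B_\ell$ is distributed as $R_{2^\ell}$. Minkowski's inequality and (2) give
$$\|nY_i[u]\|_p\le\mu_0+\sum_{\ell=0}^{h-1}2^\ell\mu_{\lfloor2^\ell/p\rfloor}\le2\sum_{k=0}^{n-1}\mu_{\lfloor k/p\rfloor}\le2p\cdot n\phi_i[u].$$
The middle step compares the term for $\ell$ with the terms $2^{\ell-1}<k\le2^\ell$.

If $\phi_i[u]=0$, then $Y_i[u]=0$ always and we are done. Otherwise $Z=Y_i[u]/\phi_i[u]$ has mean $1$, and $E[Z^p]\le(2p)^p\le p!\,(2e)^p$. For $|\lambda|\le1/(4e)$,
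$$E[e^{\lambda Z}]\le1+\lambda+\sum_{p\ge2}(2e|\lambda|)^p\le1+\lambda+60\lambda^2\le e^{\lambda+60\lambda^2}.$$
Apply Markov's inequality with $\lambda=\pm\varepsilon/240$. The average of $m$ independent copies of $Z$ differs from $1$ by more than $\varepsilon/2$ with probability at most $2e^{-m\varepsilon^2/960}\le\delta/(2n^2)$. □

*Proof of Theorem 6.* Formula (1) uses $4h$ queries, determined by the seating alone, so there are at most $4hnm$ queries in total. Part (a) holds because $x$ is an unbiased average of marginal vectors, each of which lies in the core.

For (b), apply Lemma 7, for each player $i$, to the games
$$u(A)=v(A)-v(\{i\})\,\mathbf 1[i\in A],\qquad u'(A)=\Delta_iv(N\setminus\{i\})\,\mathbf 1[i\in A]-v(A).$$
Supermodularity of $v$ gives the hypothesis in both cases. We have $\phi_i[u]=\sigma(\{i\})$ and $\phi_i[u']=\sigma(N\setminus\{i\})$. In both games the error for $i$ has absolute value $|x_i-\phi_i|$. By efficiency, this is also the absolute error of $x$ on $N\setminus\{i\}$. A union bound over the $2n$ events proves (b).

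For (c), we express the error as a sum of transfers between pairs of players, so that only $O(n^2)$ events need to be controlled. First let $w$ be a supermodular game whose synergies are all nondecreasing. Following [8], define $u_j(A)$ to be $j$'s Shapley value in the restriction of $w$ to $A$, or zero if $j\notin A$. Then
$$\sum_ju_j=w\qquad\text{and}\qquad u_j(N)=\phi_j[w].$$

Let $P$ be the set of $j$'s predecessors in a uniformly random order of $N$. Then $u_j(A)=\mathbf 1[j\in A]\,E[\Delta_jw(P\cap A)]$. For $i\ne j$ and $A\not\ni i$, this gives
$$\Delta_iu_j(A)=\mathbf 1[j\in A]\;E\bigl[\mathbf 1[i\in P]\,\Delta_{ij}w(P\cap A)\bigr],$$
which is nonnegative and nondecreasing in $A$. The function $\Delta_ju_j(A)=E[\Delta_jw(P\cap A)]$ is nondecreasing too, so $u_j$ is supermodular. By Lemma 7, with probability at least $1-\delta/2$,
$$|x_i[u_j]-\phi_i[u_j]|\le\tfrac\varepsilon2\,\phi_i[u_j]\quad\text{for all }i\ne j.\tag{3}$$

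Let $\psi$ be either of the maps $x[\cdot]$ and $\phi[\cdot]$. Linearity gives $\psi_i[w]=\sum_j\psi_i[u_j]$, and efficiency gives $\phi_i[w]=u_i(N)=\sum_j\psi_j[u_i]$. Subtract and sum over $i\in S$. The terms with $j\in S$ cancel, leaving
$$\sum_{i\in S}\bigl(\psi_i[w]-\phi_i[w]\bigr)=\sum_{i\in S,\,j\notin S}\psi_i[u_j]-\sum_{i\in S,\,j\notin S}\psi_j[u_i].\tag{4}$$
For $\psi=\phi$ the left side vanishes, so the two sums on the right have a common value $W(S)$. For $\psi=x$, by (3), each sum is within $(\varepsilon/2)W(S)$ of $W(S)$. The absolute error on $S$ is therefore at most $\varepsilon W(S)$. Since $\phi[u_i]$ lies in the core of $u_i$,
$$W(S)=\sum_{i\in S}\sum_{j\notin S}\phi_j[u_i]\le\sum_{i\in S}\bigl(u_i(N)-u_i(S)\bigr)=\sigma_w(S).$$
Thus (3) makes $x[w]$ $\varepsilon$-accurate for every coalition of $w$.

Now let $v=v^++v^-$ as in Definition 3. The argument applies directly to $v^+$. For $v^-$, apply it to $w(A)=v^-(N\setminus A)-v^-(N)$. The synergies
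$$\Delta_{ij}w(A)=\Delta_{ij}v^-\bigl(N\setminus(A\cup\{i,j\})\bigr)$$
are nonnegative and nondecreasing. A marginal vector of $w$ is the negative of the marginal vector of $v^-$ for the reversed order. Our orders are closed under reversal, so $x[w]=-x[v^-]$. Likewise $\phi[w]=-\phi[v^-]$, which gives $\sigma_w(N\setminus S)=\sigma_{v^-}(S)$.

Errors on complementary coalitions have equal absolute value. Hence accuracy for $N\setminus S$ in $w$ gives accuracy for $S$ in $v^-$. With probability at least $1-\delta$, the conclusions for $v^+$ and $v^-$ both hold. Adding them proves (c), since $\sigma=\sigma_{v^+}+\sigma_{v^-}$. □

Once the seatings are public, each player can compute her own share with $O(\varepsilon^{-2}\log n\log(n/\delta))$ queries, and the shares still form a core allocation. The same seatings can also serve every subgame $A$, by treating the players outside $A$ as null. A member's share is then an average of terms $\Delta_iv(P\cap A)$, which are nondecreasing in $A$. So the allocations are exactly population monotonic in the sense of Sprumont [20], and Theorem 6 applies to each fixed subgame.

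## 5 Lower Bounds for Players and Coalitions

The bounds in this section allow adaptive queries and do not require the output to lie in the core. The first two use the following games. Partition $N$ into $I$ and $J$, choose a nondecreasing function $f_i:2^J\to\{0,1\}$ for each $i\in I$, and set
$$v(A)=\sum_{i\in A\cap I}f_i(A\cap J)+|I|\binom{|A\cap J|}2.\tag{5}$$
This game is monotone. Synergies within $I$ are zero, and those between $I$ and $J$ are nonnegative. Within $J$, each $f_i$ contributes at least $-1$ and the last term contributes $|I|$. So the game is supermodular.

Let $R_j$ be a uniform $j$-subset of $J$, and let $J_p$ contain each member of $J$ independently with probability $p$. For $i\in I$,
$$\phi_i=\frac1{|J|+1}\sum_{j=0}^{|J|}E[f_i(R_j)]=\int_0^1E[f_i(J_p)]\,dp.\tag{6}$$
The second form comes from ordering the players by independent uniform arrival times.

We begin with the question left open in [11].

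**Theorem 8.** *Suppose a deterministic algorithm makes at most $2^s$ queries, where $s$ is an integer with $1\le s\le(n-1)/2$. Then it gives the same output on two monotone supermodular games in which some player's Shapley values are, respectively,*
$$\text{at least }\ \frac14\qquad\text{and}\qquad\text{at most }\ \frac1n\Bigl(3+\frac{s}{\log_2((n-1)/s)}\Bigr).$$
*Consequently, for every fixed $\varepsilon<1$, deterministic $\varepsilon$-approximation requires $2^{\Omega(n)}$ queries.*

*Proof.* Take $I=\{i\}$ and $k=|J|=n-1$. Run the algorithm on (5) with $f_i(A)=\mathbf 1[\,|J\setminus A|\le s]$. For each query $A$, record the set $J\setminus A$. Define two $\{0,1\}$-valued functions:

- $f^{\rm hi}(A)=0$ exactly when $J\setminus A$ contains a recorded set of size greater than $s$;
- $f^{\rm lo}(A)=1$ exactly when $J\setminus A$ is contained in a recorded set of size at most $s$.

Both are nondecreasing and agree with $f_i$ on every query, so the algorithm behaves identically on the two resulting games.

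For $p\ge1/2$, we have $\Pr[f^{\rm hi}(J_p)=0]\le2^s2^{-s-1}=1/2$. By (6), the first game has $\phi_i\ge1/4$. A uniform $j$-subset of $J$ lies inside a fixed set of size at most $s$ with probability at most $(s/k)^j$. Since $s/k\le1/2$, the second game has
$$n\phi_i\le\sum_{j\ge0}\min\{1,2^s(s/k)^j\}\le\Bigl\lceil\frac s{\log_2(k/s)}\Bigr\rceil+2.$$

If $s\le\gamma n$, this second Shapley value is at most $3/n+\gamma$. For small $\gamma$ and large $n$, that is less than $\frac{1-\varepsilon}{4(1+\varepsilon)}$, so no output is an $\varepsilon$-approximation for both games. □

With polynomially many queries, the two values in Theorem 8 differ by a factor $\Omega(n)$. This is tight, because $\phi_i\le\Delta_iv(N\setminus\{i\})\le n\phi_i$ in every monotone supermodular game.

Next we show that the product $n/\varepsilon^2$ in Theorem 6 is needed, up to logarithmic factors.

**Theorem 9.** *There are constants $c,\varepsilon_0>0$ such that the following holds for $2^{-n/4}\le\varepsilon\le\varepsilon_0$. A randomized algorithm that returns an $\varepsilon$-approximation with probability at least $3/4$ on every $n$-player monotone supermodular game makes, in the worst case, at least*
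$$\frac{c\,n}{\varepsilon^2\log n\,\log^2(1/\varepsilon)}$$
*queries.*

*Proof.* Let $t$ be the largest even integer for which $R=\binom t{t/2}$ satisfies $40\varepsilon(t+1)\sqrt R\le1$. Since $R\ge2^t/(t+1)$, we have $t\le2\log_2(1/\varepsilon)\le n/2$. Maximality gives $R>(80\varepsilon(t+3))^{-2}$. In particular, $R\ge800$ if $\varepsilon_0$ is small enough.

Use (5) with $|J|=t$ and $k=|I|\ge n/2$. Let $f_i(T)$ be $0$ for $|T|<t/2$, be $1$ for $|T|>t/2$, and be an independent fair bit $X_{i,T}$ for $|T|=t/2$. Put $X_i=\sum_TX_{i,T}$. By (6),
$$\phi_i=\frac{t/2+X_i/R}{t+1}\le1.$$
An $\varepsilon$-approximation therefore determines each $X_i$ to within $\varepsilon(t+1)R\le\sqrt R/40$.

Suppose the algorithm makes at most $Q$ queries, with $Q\log_2(k+1)\le kR/16$. Fix its coins so that it succeeds on this random game with probability at least $3/4$, and let $\Pi$ be its transcript. Given the earlier answers, each answer has at most $k+1$ possible values. So the entropy of $\Pi$ is at most $kR/16$.

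Let $p_{i,T}=\Pr[X_{i,T}=1\mid\Pi]$. A bit with mean $p$ has entropy at most $1-2(p-\frac12)^2$. By subadditivity of entropy,
$$kR-H(\Pi)\le kR-2\,E\sum_{i,T}\bigl(p_{i,T}-\tfrac12\bigr)^2.$$
Hence some player $i$ has $E\sum_T(p_{i,T}-\frac12)^2\le R/32$. By Markov's inequality, with probability at least $3/4$,
$$V:=\sum_Tp_{i,T}(1-p_{i,T})=\frac R4-\sum_T\bigl(p_{i,T}-\tfrac12\bigr)^2\ge\frac R8.$$

Each query depends on at most one of the vectors $(X_{j,T})_{j\in I}$. These vectors therefore remain independent given $\Pi$, and $X_i$ is conditionally a sum of independent bits with variance $V$. By Fourier inversion, such a sum takes any given value with probability at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos\theta)}\,d\theta\le\frac1{2\pi}\int_{\mathbb R}e^{-2V\theta^2/\pi^2}\,d\theta\le V^{-1/2}.$$
When $V\ge R/8$, the conditional probability of success is thus at most $(\sqrt R/20+1)\sqrt{8/R}\le1/4$. The overall probability of success is at most $1/2$, a contradiction. So $Q>kR/(16\log_2(k+1))$, which gives the stated bound. □

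Finally, supermodularity alone does not suffice for Theorem 6(c). The proof hides a random set, a standard device in oracle lower bounds for submodular functions (see [21]).

**Theorem 10.** *Let $n$ be a multiple of $40$, and fix a coalition $S$ of size $n/2$. Suppose a randomized algorithm estimates $\sigma(S)$ within a factor less than $2^{n/20}$, with probability at least $3/4$, in every monotone supermodular game. Then it makes at least $2^{n/40-1}$ queries in the worst case.*

*Proof.* Put $k=n/2$ and $J=N\setminus S$. For a nondecreasing $f:2^J\to\{0,1\}$ with $f(\emptyset)=0$, define
$$v_f(A)=\mathbf 1[A\cap S\ne\emptyset]\,f(A\cap J)+\binom{|A\cap S|}2+\binom{|A\cap J|}2.$$
The first term has nonnegative synergies across the two sides, and synergies at least $-1$ within each side. So $v_f$ is supermodular, and it is clearly monotone. The binomial terms contribute nothing to $\sigma(S)$. Hence $\sigma(S)$ is the probability that $f$ equals $1$ on the set of players who precede the first member of $S$.

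For $f_0(A)=\mathbf 1[\,|A|>k/2]$, the first $k/2+1$ players must all belong to $J$. Thus $0<\sigma(S)\le2^{-k/2}$.

Now choose a uniform $T\subseteq J$ of size $k/20$, and let $f_T(A)=1$ exactly when $|A|>k/2$ or $A\supseteq T$. It suffices for all of $T$ to precede all of $S$, so
$$\sigma(S)\ge\binom{21k/20}{k/20}^{-1}\ge(21e)^{-k/20}\ge2^{-3k/10}.$$

A correct estimate is below $2^{-2k/5}$ for $f_0$ and above it for $f_T$. Run with the same coins on the two games, the algorithm must therefore give different outputs with probability at least $1/2$. But a query $A$ separates the games only if $|A\cap J|\le k/2$ and $T\subseteq A$. For each query in the run on $v_{f_0}$, this has probability at most $2^{-k/20}=2^{-n/40}$. A union bound finishes the proof. □

An allocation that is $\frac12$-accurate for $S$ estimates $\sigma(S)$ within a factor of $2$. In general, then, finding one takes exponentially many queries.

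## 6 Protecting Every Coalition in General Supermodular Games

Theorem 10 shows that a coalition's surplus can be too small to measure. It is still possible to ensure that no coalition loses much of its surplus, but sampling alone does not achieve this. In the game $v_{f_0}$, a uniformly random order pays $S$ more than $v(S)$ with probability at most $2^{-n/4}$. An average of polynomially many such orders, independent or not, almost always removes the whole surplus of $S$. We correct this by moving the sample average slightly toward the point of Lemma 5.

**Algorithm Core-Mix.** Given $v$, $\varepsilon$, and $\delta$, let $\Lambda=\ln(2^n/\delta)$ and $m=\lceil4n\Lambda/\varepsilon^2\rceil$. Let $y$ be the average of the marginal vectors of $m$ independent uniform orders. Compute $z$ by Lemma 5, and return $x=(1-\frac\varepsilon2)y+\frac\varepsilon2z$.

**Theorem 11.** *For every supermodular game, Core-Mix makes $O\bigl(n^3\log n+n^2\varepsilon^{-2}(n+\log(1/\delta))\bigr)$ queries and returns a core allocation $x$. With probability at least $1-\delta$,*
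$$x(S)-v(S)\ge(1-\varepsilon)\,\sigma(S)\qquad\text{for every }S\subseteq N.$$

*Proof.* The query bound and core membership follow from Fact 4 and Lemma 5. Fix $S$ and write $\sigma=\sigma(S)$. If $\sigma=0$, core membership gives the inequality. Otherwise let $c>0$ be the maximum of $b(S)-v(S)$ over core points $b$.

The quantity $y(S)-v(S)$ is the average of $m$ independent variables in $[0,c]$ with mean $\sigma$. By the Chernoff bound [5], it is less than $\sigma-\tau$ with probability at most $\exp(-m\tau^2/(2c\sigma))$. This probability bound equals $2^{-n}\delta$ for
$$\tau=\sqrt{\frac{2c\sigma\Lambda}m}\le\frac{\varepsilon\sigma}2+\frac{c\Lambda}{\varepsilon m}\le\frac{\varepsilon\sigma}2+\frac{\varepsilon c}{4n},$$
where the first inequality is the arithmetic–geometric mean inequality. Lemma 5 gives $z(S)-v(S)\ge c/(2n)$. So, except with probability $2^{-n}\delta$,
$$x(S)-v(S)\ge\Bigl(1-\frac\varepsilon2\Bigr)\Bigl(\Bigl(1-\frac\varepsilon2\Bigr)\sigma-\frac{\varepsilon c}{4n}\Bigr)+\frac{\varepsilon c}{4n}\ge(1-\varepsilon)\sigma.$$
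A union bound over the $2^n$ coalitions completes the proof. □

Although it is one-sided, this guarantee also yields two-sided accuracy for players. Run Core-Mix with $\varepsilon/n$ in place of $\varepsilon$. The inequalities for $\{i\}$ and $N\setminus\{i\}$ give
$$-\frac\varepsilon n\,\sigma(\{i\})\le x_i-\phi_i\le\frac\varepsilon n\,\sigma(N\setminus\{i\}).$$
Player $i$ is last with probability $1/n$ and never contributes less than $v(\{i\})$. Therefore $\sigma(N\setminus\{i\})\le\Delta_iv(N\setminus\{i\})-v(\{i\})\le n\,\sigma(\{i\})$, and $x$ is $\varepsilon$-accurate for every singleton. In monotone supermodular games, this is a fully polynomial randomized approximation scheme in the sense of [11] that also protects every coalition. We do not know whether the guarantee of Theorem 11 can be achieved for all supermodular games with a number of queries near-linear in $n$.

## References

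1. B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.
2. B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 7(1):35–38, 1987.
3. T-H. H. Chan, Q. Kuang, and Q. Xue. Game-theoretically secure distributed protocols for fair allocation in coalitional games. arXiv:2412.19192, 2024.
4. X. Deng and C. Papadimitriou. On the complexity of cooperative solution concepts. *Mathematics of Operations Research*, 19(2):257–266, 1994.
5. D. Dubhashi and A. Panconesi. *Concentration of Measure for the Analysis of Randomized Algorithms*. Cambridge University Press, 2009.
6. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.
7. J. Feigenbaum, C. Papadimitriou, and S. Shenker. Sharing the cost of multicast transmissions. *Journal of Computer and System Sciences*, 63:21–41, 2001.
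8. K. Hausken and M. Mohr. The value of a player in $n$-person games. *Social Choice and Welfare*, 18:465–483, 2001. See also [9].
9. K. Hausken. The Shapley value of coalitions to other coalitions. *Humanities and Social Sciences Communications*, 7, 2020.
10. W. Li, Y. Yu, and B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438, 2026.
11. D. Liben-Nowell, A. Sharp, T. Wexler, and K. Woods. Computing Shapley value in supermodular coalitional games. In *Computing and Combinatorics*, LNCS 7434, pages 568–579, 2012.
12. S. Maleki. *Addressing the Computational Issues of the Shapley Value with Applications in the Smart Grid*. PhD thesis, University of Southampton, 2015.
13. S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, and A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.
14. I. Mann and L. S. Shapley. Values of large games, IV: Evaluating the electoral college by Monte-Carlo techniques. Technical report, RAND Corporation, 1960.
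15. R. Mitchell, J. Cooper, E. Frank, and G. Holmes. Sampling permutations for Shapley value estimation. arXiv:2104.12199, 2021.
16. C. Musco and R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. arXiv:2410.01917, 2024.
17. G. Owen. Values of games with a priori unions. In *Mathematical Economics and Game Theory*, pages 76–88. Springer, 1977.
18. L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, pages 307–317. Princeton University Press, 1953.
19. L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.
20. Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 2(4):378–394, 1990.
21. Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.
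22. R. J. Weber. Probabilistic values for games. In *The Shapley Value: Essays in Honor of Lloyd S. Shapley*, pages 101–119. Cambridge University Press, 1988.
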